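# Binary least squares over convex classes: the sharp dependence on covering numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that η(x) = P{Y = 1 | X = x} is estimated from n observations by least squares over a convex class of [0,1]-valued functions, which need not contain η. If N balls of radius 1/n cover the class in the empirical L₁ norm, the excess risk in the empirical norm is known to be O(log N/n). We show that its largest possible value is

$$\Big(\frac14+o(1)\Big)\frac{\log N}{n\log\log N}$$

as N → ∞ with log N ≤ n log n. When log N = o(n log n), no other estimator has a smaller worst-case constant. The same expression is the minimal penalty for selecting among convex models. In the population norm we obtain the same order, but not the constant. We also determine the worst-case excess risk in the empirical norm under an arbitrary bound on the L_q covering numbers, 1 ≤ q ≤ 2, up to constant factors and an additive O(1/n).

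## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent observations with $Y_i\in\{0,1\}$. The least squares estimator $\hat\eta$ of the conditional probability η minimizes

$$S_n(f)=\frac1n\sum_{i=1}^n (Y_i-f(X_i))^2$$

over a class $\mathcal F$. The source paper [S] analyses it by a single discretization, in which $\mathcal F$ is replaced by an empirical $L_1$ net of radius $1/n$ and size N. This yields oracle inequalities with remainder of order $\log N/n$, and model selection penalties of the same order. For convex classes, [S] shows that the approximation error enters with constant one.

We ask how far the remainder can be reduced. For general classes its order is correct. For convex classes it is too large by a factor $\log\log N$, and the extremal class is essentially a cube. The reason is the following inequality. If least squares over a convex class has excess risk $R>0$ in the empirical norm, then its $L_1$ covering numbers satisfy

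$$\log N(\delta)\ \ge\ 4nR\,\Big(\log\frac R\delta-10\Big)\qquad\text{for all }\delta>0. \tag{1.1}$$

The constant 4 is best possible. We have not optimized the constant 10, so the gain over [S] is an asymptotic one.

Entropy bounds for least squares go back to van de Geer (1990) and Birgé and Massart (1993). See Rakhlin, Sridharan and Tsybakov (2017) for misspecified models and Han (2021) for classes built from sets. For convex classes, Chatterjee (2014) and Bellec (2018) reduce the risk to a localized width, and Liang, Rakhlin and Sridharan (2015) reduce it to an offset complexity. We start from that reduction. When these quantities are bounded through global covering numbers by the usual union bound or chaining, a net of size N costs $\log N/n$. This is the step that (1.1) improves.

In Gaussian models, convexity has been related to entropy through volumes (Milman and Pisier, 1987; Mourtada, 2023) and through the monotonicity of local entropy (Neykov, 2023). To our knowledge, neither (1.1) nor the order $\log N/(n\log\log N)$ has appeared before.

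To prove (1.1), we take a convex combination of independent copies of an estimator, with slowly decreasing weights. One net point close to this combination carries information about the noise in every copy. The construction resembles superposition coding (Cover, 1972).

Section 2 contains the risk bounds and the examples showing that they are sharp. Section 3 treats model selection. The entropy inequalities are proved in Section 4.

## 2. Risk bounds for a convex class

Unless stated otherwise, the design is fixed or conditioned upon. We identify functions with their vectors of values, so that $\mathcal F$ is a nonempty closed convex subset of $[0,1]^n$. Write $|\cdot|_q$ for the $\ell_q$ norm, $|\cdot|=|\cdot|_2$ and $\|f\|_n^2=|f|^2/n$. Let $N_q(\delta,\mathcal F)$ be the size of the smallest subset of $\mathcal F$ that is a δ-net for the norm $n^{-1/q}|\cdot|_q$. The letter C denotes absolute constants.

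The noise $\varepsilon=Y-\eta$ satisfies $|\varepsilon|_\infty\le1$ and, by Hoeffding's lemma,

$$\mathbb E e^{\langle\varepsilon,z\rangle}\le e^{|z|^2/8}. \tag{2.1}$$

For $f_0\in\mathcal F$ put

$$Z=\max_{f\in\mathcal F}\big\{2\langle\varepsilon,f-f_0\rangle-|f-f_0|^2\big\},\qquad r=\mathbb EZ .$$

Then $0\le r\le\mathbb E|\varepsilon|^2\le n/4$. Since $\hat\eta$ is the projection of Y on $\mathcal F$,

$$S_n(\hat\eta)+\|\hat\eta-f_0\|_n^2\le S_n(f_0),\qquad\text{and hence}\qquad |\hat\eta-\eta|^2-|f_0-\eta|^2\le Z. \tag{2.2}$$

Given any function $h:(0,\infty)\to[0,\infty]$, define

$$R_q(h)=\sup\Big\{\mathbb E\|\hat\eta-\eta\|_n^2-\min_{f\in\mathcal F}\|f-\eta\|_n^2\Big\}.$$

The supremum is over all $\eta\in[0,1]^n$ and all convex $\mathcal F$ such that $\log N_q(\delta,\mathcal F)\le h(\delta)$ for every δ.

For $a\ge1$, let $d_a(h)$ be the largest real $d\in[0,n]$ such that

$$d\log\frac{d}{an\delta}\le h(\delta)\qquad\text{for all }\delta>0, \tag{2.3}$$

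with $0\log0=0$. Every smaller d also satisfies (2.3), and $d_1(h)\le d_a(h)\le a\,d_1(h)$. Throughout, $A=4e^{10}$.

**Theorem 2.1.** *For every n and h,*

$$\frac{\lfloor d_1(h)\rfloor}{4n}\le R_1(h)\le\frac{d_A(h)}{4n}.$$

*Moreover, if $\mathcal F$ is convex and $\log N_1(\cdot,\mathcal F)\le h$, then for every η and $x>0$,*

$$\mathbb P\Big\{\|\hat\eta-\eta\|_n^2>\min_{f\in\mathcal F}\|f-\eta\|_n^2+\frac1n\Big(\tfrac12\sqrt{d_A(h)}+\sqrt{2x}\Big)^2\Big\}\le e^{-x}.$$

*Proof.* Let $f_0$ be the projection of η on $\mathcal F$. Theorem 4.2 below says that $d=4r$ satisfies (2.3) with $a=A$. Thus $r\le d_A(h)/4$, and (2.2) gives the upper bound.

For the lower bound let $d=\lfloor d_1(h)\rfloor\ge1$, $\mathcal F=[0,1]^d\times\{1/2\}^{n-d}$ and $\eta\equiv1/2$. Least squares reproduces $Y_1,\dots,Y_d$, so its loss is exactly $d/(4n)$. A product grid and the inequality $\lceil y\rceil\le\max(1,2y)$ give

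$$N_1(\delta,\mathcal F)\le\lceil d/(2n\delta)\rceil^d\le\max\{1,(d/(n\delta))^d\}\le e^{h(\delta)}.$$

For the tail bound, let $f_0+u$ attain the maximum in Z. Then u is the projection of ε on the convex set $\mathcal F-f_0$, which contains 0. Hence $\langle\varepsilon,u\rangle\ge|u|^2$ and $Z\ge|u|^2$. If $Z_i$ is the minimum of Z over the two values of $Y_i$, then $Z-Z_i\le2|u_i|$. Therefore $\sum_i(Z-Z_i)^2\le4Z$.

For a nonnegative function of independent variables with this property, Theorem 6.19 of Boucheron, Lugosi and Massart (2013) states that

$$\log\mathbb Ee^{\lambda(Z-r)}\le\frac{2\lambda^2r}{1-2\lambda},\qquad0\le\lambda<\tfrac12. \tag{2.4}$$

Chernoff's bound now gives $\mathbb P\{Z>(\sqrt r+\sqrt{2x})^2\}\le e^{-x}$. ∎

Kanade, Rebeschini and Vaškevičius (2022) use the same self-bounding property of offset processes.

The cube in the proof obeys the entropy bound at all radii at once. So no argument that combines several radii, such as chaining, can improve the order of the upper bound once $d_1(h)\ge1$. At the single radius used in [S] we obtain two terms of an expansion.

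**Corollary 2.2.** *Let $H\to\infty$ with $H\le n\log n$. The worst-case excess risk of least squares over convex classes with $\log N_1(1/n,\mathcal F)\le H$ equals*

$$\frac{H}{4n\,(\log H-\log\log H+O(1))}.$$

*Proof.* Take $h(1/n)=H$ and $h=\infty$ elsewhere. If $d\log(d/a)=H$, then $y=H/d$ solves $y+\log y=\log(H/a)$. Thus $y=\log H-\log\log H+O(1)$ for $a\in\{1,A\}$. For $a=1$ the solution d is at most n, so it equals $d_1(h)$. Rounding it down changes y by $o(1)$. For $a=A$ the solution is an upper bound for $d_A(h)$. ∎

**Remark.** Star-shapedness would not suffice. Take the union of the segments joining the centre of the above cube to its vertices. This class has $N_1(1/n)\le d2^d$, and least squares still has loss $d/(4n)$, which is of order $\log N/n$.

Next we show that the constant 1/4 is optimal among all estimators. For an i.i.d. design with law μ, let $\|\cdot\|_\mu$ denote the $L_2(\mu)$ norm.

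**Theorem 2.3.** *Let $H\to\infty$ with $H=o(n\log n)$. There are convex classes with $N_1(1/n,\mathcal F)\le e^H$ such that every estimator $\tilde\eta$ satisfies*

$$\sup_{\eta\in\mathcal F}\mathbb E\|\tilde\eta-\eta\|_n^2\ge(1-o(1))\frac H{4n\log H}.$$

*The same holds in $\|\cdot\|_\mu$ for a suitable i.i.d. design, with $\mathbb EN_1(1/n,\mathcal F)\le e^H$.*

*Proof.* The assumptions imply $n\log H/H\to\infty$. Choose integers $b\to\infty$ with $b\le\min(\log H,\,n\log H/H)$, and put $d=\lfloor H/\log(2H)\rfloor$. Then $db\le n$ and $(1+db)^d\le e^H$.

Take d cells, each containing b design points or, in the random design, each an atom of mass $b/n$. Let $\mathcal F$ consist of the functions that equal a constant in [0,1] on each cell and 1/2 elsewhere. If M observations fall in the cells, then $N_1(1/n,\mathcal F)\le(1+M/2)^d$.

In the fixed design $M=db$. In the random design M is binomial with mean $db$, so $\mathbb E[Mg(M)]\le db\,\mathbb Eg(M+1)$ for nondecreasing $g\ge0$. Iteration gives $\mathbb EM^d\le(db+d)^d$. By Minkowski's inequality, $\mathbb EN_1\le(1+db)^d\le e^H$.

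Following Hodges and Lehmann (1950), give the cell values independent Beta$(\sqrt b/2,\sqrt b/2)$ priors. With m observations in a cell, the expected posterior variance is

$$\frac{\sqrt b}{4(\sqrt b+1)(m+\sqrt b)}.$$

This is convex in m, and $\mathbb Em=b$. In either design the Bayes risk is therefore at least $\frac d{4n}\cdot\frac b{(1+\sqrt b)^2}$. ∎

The upper bound passes to the population norm by the offset symmetrization of Liang, Rakhlin and Sridharan (2015). Here we assume that $\hat\eta$ exists and that it and the suprema below are measurable.

**Corollary 2.4.** *Let the design be i.i.d., let $\mathcal F$ be a convex class of [0,1]-valued functions, and suppose $\mathbb E\log N_1(\delta,\mathcal F)\le h(\delta)$ for all δ. Then*

$$\mathbb E\|\hat\eta-\eta\|_\mu^2\le\inf_{f\in\mathcal F}\|f-\eta\|_\mu^2+\frac{9\,d_A(h)}n .$$

*Proof.* Fix $f_0\in\mathcal F$. Put $u=f-f_0$ and $\psi_f=(Y-f)^2-(Y-f_0)^2+u^2/2$. Write P and $P_n$ for the population and empirical means. By the first inequality in (2.2),

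$$\|\hat\eta-\eta\|_\mu^2-\|f_0-\eta\|_\mu^2\le\sup_f\big\{(P-P_n)\psi_f-\tfrac12(P+P_n)u^2\big\}.$$

Introduce a second sample and independent random signs $\sigma_i$. The expectation of the right side is then at most

$$\frac1n\,\mathbb E\sup_f\Big\{2\sum_i\sigma_i\psi_f(X_i,Y_i)-|u|^2\Big\}.$$

The contraction inequality of Meir and Zhang (2003) states that $\mathbb E\sup_t\{c(t)+\sum\sigma_ig_i(t_i)\}\le\mathbb E\sup_t\{c(t)+L\sum\sigma_it_i\}$ for L-Lipschitz $g_i$ and arbitrary c. Since $\psi_f$ is 3-Lipschitz in the value of f, we obtain the bound

$$\frac1n\mathbb E\sup_f\{6\langle\sigma,u\rangle-|u|^2\}\le\frac{36}n\mathbb E\sup_f\{\langle\sigma,u\rangle-|u|^2\},$$

where we used $f_0+u/6\in\mathcal F$.

Given the design, the last expectation is the quantity r for $\eta\equiv1/2$. Apply Theorem 4.2 conditionally, and then Jensen's inequality to $d\mapsto d\log(d/(An\delta))$. This gives $4\mathbb Er\le d_A(h)$. ∎

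In terms of the expected covering number N of [S], the remainder is again $O(\log N/(n\log\log N))$. By Theorem 2.3 this order is optimal.

For $q>1$, in contrast, all radii contribute. Let $q'=q/(q-1)$ and

$$V_k=n^{1/q}\inf_{\delta>0}\delta\,e^{h(\delta)/k}\quad(1\le k\le n),\qquad\Psi=\sum_{k=1}^n\min\{1,k^{-1/q}V_k\}.$$

Set $V_k=0$ for $k>n$, so that $V_k$ is nonincreasing. Let $k_0$ be the least k with $V_k\le k^{1/q}$, and note that $k_0\le1+\Psi$.

**Theorem 2.5.** *For $1<q\le2$ there is $c_q>0$ such that, for every n and h,*

$$c_q\frac\Psi n\le R_q(h)\le C\,\frac{1+\Psi}n .$$

*Proof.* The upper bound follows from (2.2) and Theorem 4.4. For the lower bound we assume $\Psi>0$ and construct a box.

Let $k_*=\max(1,k_0-1)$ and $I=\{k_*2^l\le n:l\ge0\}$. For $k\in I$ put $u_k=\min(k_*^{1/q},V_k)$ and $g_k=k^{1/q'}u_k$. The terms of Ψ with index below $2k_*$ sum to at most $2g_{k_*}$. For $k\ge2k_*$ we have $V_k\le k_0^{1/q}\le2k_*^{1/q}$, so the terms with index in $[k,2k)$ sum to at most $2g_k$. Hence $\Psi\le2\sum_Ig_k$.

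Let $\tau=1/(2q')$ and $\Delta(k,j)=\max(k/j,j/k)^\tau$. Call $k\in I$ a *peak* if $g_j\le g_k\Delta(k,j)$ for all $j\in I$. For each j, a maximizer k of $g_k/\Delta(k,j)$ is a peak and satisfies $g_j\le g_k/\Delta(k,j)$. Summing geometric series gives $\Psi\le C_q\sum_{\rm peaks}g_k$. For any two peaks $j<k$,

$$(k/j)^\tau\le u_j/u_k\le(k/j)^{3\tau}\le k/j. \tag{2.5}$$

Define $\mathcal F$ as follows. For each peak k, the coordinates in $(k/2,k]$ range over $[0,s_k]$, where $s_k=c\,k^{-1/q}u_k$ and $c\le1/2$ is a small constant depending on q. All other coordinates are 0. Take $\eta\equiv1/2$. A coordinate with range $[0,s]$, $s\le 1/2$, contributes $(s-s^2)/2\ge s/4$ to n times the excess risk. The total is at least $(c/8)\sum_{\rm peaks}g_k$.

It remains to check the entropy bound. Fix δ and put $\rho=n^{1/q}\delta$. The block of peak k has $\ell_q$ diameter at most $cu_k$. By (2.5), the blocks with $u_k\le e\rho$ have total diameter at most $\rho/2$ when c is small. If there are no other blocks, one ball covers $\mathcal F$.

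Otherwise let k be the largest peak with $u_k>e\rho$. In the block of a peak $j=k2^{-i}$, $i\ge0$, use $\lceil c2^{i+1}u_j/\rho\rceil$ grid points per coordinate. The error in that block is at most $\rho2^{-i-2}$, so we have a ρ-net. These blocks contain at most k coordinates in all, and $u_j\le2^iu_k$ by (2.5). For small c it follows that

$$\log N_q(\delta,\mathcal F)\le k\log\frac{u_k}{e\rho}+k\sum_{i\ge0}2^{-i}\log_+(ce4^{i+1})\le k\log\frac{u_k}\rho\le h(\delta).$$

The last step uses $u_k\le V_k\le\rho e^{h(\delta)/k}$. ∎

**Remark.** For $h(\delta)=\delta^{-p}$ we have $V_k=n^{1/q}(ep/k)^{1/p}$. Thus $R_q(h)$ has order $n^{-q/(q+p)}$ if $p<q'$, order $n^{-1/p}\log n$ if $p=q'$, and order $n^{-1/p}$ if $p>q'$. For $q=2$ these are the classical rates. For $q=1$, Theorem 2.1 gives $n^{-1/(1+p)}$ for every p, with no transition. The lower bound of Theorem 2.5, unlike those of Theorems 2.1 and 2.3, uses an η outside the class.

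## 3. Model selection

Let $\mathcal F_1,\mathcal F_2,\dots$ be closed convex subsets of $[0,1]^n$, and choose weights $L_k$ with $\sum_ke^{-L_k}\le1$. Put $D_k=d_A(h_k)$, where $h_k$ is any upper bound for $\log N_1(\cdot,\mathcal F_k)$. If only $N_k=N_1(1/n,\mathcal F_k)$ is used, then

$$D_k\le(1+o(1))\frac{\log N_k}{\log\log N_k}\qquad(N_k\to\infty).$$

Let $(\hat k,\hat\eta)$ minimize $S_n(f)+\operatorname{pen}(k)$ over k and $f\in\mathcal F_k$. By Theorem 4.2, $D_k$ can play the role that the dimension plays in the theory of Birgé and Massart (2007) for linear models.

**Theorem 3.1.** *Let $0<t<1$, $\gamma>0$ and*

$$\operatorname{pen}(k)\ge\frac1{tn}\Big\{\frac{1+\gamma}4D_k+\Big(\frac52+\frac2\gamma\Big)L_k\Big\}.$$

*Then, for every η,*

$$\mathbb E\|\hat\eta-\eta\|_n^2\le\frac1{1-t}\inf_k\Big\{\min_{f\in\mathcal F_k}\|f-\eta\|_n^2+\operatorname{pen}(k)\Big\}.$$

*Proof.* Let $f_k$ be the projection of η on $\mathcal F_k$, and let $Z^{(k)}$ be the variable Z for the pair $(\mathcal F_k,f_k)$. Put $W_k=2\langle\varepsilon,f_k-\eta\rangle-t|f_k-\eta|^2$.

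For $f\in\mathcal F_k$, convexity gives $|f-\eta|^2\ge|f-f_k|^2+|f_k-\eta|^2$ and $f_k+t(f-f_k)\in\mathcal F_k$. Therefore

$$2\langle\varepsilon,f-\eta\rangle-t|f-\eta|^2\le Z^{(k)}/t+W_k .$$

Comparing the criterion at $(\hat k,\hat\eta)$ and at $(k,f_k)$, we find

$$(1-t)|\hat\eta-\eta|^2\le|f_k-\eta|^2+n\operatorname{pen}(k)-2\langle\varepsilon,f_k-\eta\rangle+\sup_l\{Z^{(l)}/t+W_l-n\operatorname{pen}(l)\}.$$

Take $\lambda=\gamma/(2+2\gamma)$. By (2.4), Theorem 4.2 and (2.1),

$$\mathbb Ee^{\lambda(Z^{(l)}-(1+\gamma)D_l/4)}\le1,\qquad\mathbb Ee^{2tW_l}\le1 .$$

Sum these inequalities with weights $e^{-L_l}$ and apply Jensen's inequality. It follows that both

$$\sup_l\{Z^{(l)}-(1+\gamma)D_l/4-L_l/\lambda\}\qquad\text{and}\qquad\sup_l\{W_l-L_l/(2t)\}$$

have nonpositive expectation. Since $1/\lambda+1/2=5/2+2/\gamma$, the result follows. ∎

For example, the penalty $(D_k+9L_k)/n$ gives leading constant 2. For every $\kappa>1/4$, the penalty $(\kappa D_k+BL_k)/n$ gives an oracle inequality once B is large enough in terms of κ. This threshold is exact.

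**Proposition 3.2.** *Fix $0\le\kappa<1/4$ and $B\ge0$, and use the penalty $(\kappa D_k+BL_k)/n$, with $D_k$ computed from $N_k$. For all large n there are two convex models and an η for which $\|\hat\eta-\eta\|_n^2=1/4$ surely, while the infimum in Theorem 3.1 is $O(1/n)$.*

*Proof.* Take $\eta\equiv1/2$, $\mathcal F_1=\{\eta\}$, $\mathcal F_2=[0,1]^n$ and $L_1=L_2=\log2$. Then $D_1\le A$ and $D_2\le n$. The minimal sums of squares in the two models are 1/4 and 0. Hence the second model is selected and $\hat\eta=Y$. ∎

In this example $\log N_2/\log\log N_2\sim n$, by the product grid and Theorem 4.2. So the coefficient 1/4 is also minimal for penalties written directly in terms of $\log N_k/\log\log N_k$.

## 4. Technical results

Throughout, $\mathcal F\subset[0,1]^n$ is closed and convex, and $f_0$, Z and r are as in Section 2. We first describe the construction behind both entropy inequalities.

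Let $\varphi:\{0,1\}^n\to\mathcal F$ be any map, and put

$$v=\varphi(Y)-\mathbb E\varphi(Y),\qquad\alpha=\mathbb E\langle\varepsilon,v\rangle,\qquad\beta=\mathbb E|v|^2 .$$

Take independent copies $(Y^j,\varepsilon^j,v^j)$ of $(Y,\varepsilon,v)$ and weights $w_j>0$, for $j=1,\dots,J$. Define

$$m_j=\sum_{i\ge j}w_i,\qquad s_j=\sum_{i\ge j}w_i^2,\qquad U_j=\sum_{i\ge j}w_iv^i,\qquad Q=\frac1{m_1}\sum_jw_j\varphi(Y^j).$$

Convexity gives $Q\in\mathcal F$. Also,

$$|U_j|_\infty\le m_j,\qquad\mathbb E\langle\varepsilon^j,U_j\rangle=w_j\alpha,\qquad\mathbb E|U_j|^2=s_j\beta. \tag{4.1}$$

**Lemma 4.1.** *Suppose that $\mathcal F$ has a ρ-net of size N in $\ell_q$. Then there are random vectors $\xi_j$, determined by $\varphi(Y^1),\dots,\varphi(Y^J)$, such that $|\xi_j|_q\le m_1\rho$, $|U_j+\xi_j|_\infty\le m_j$ and, for all $\lambda_1,\dots,\lambda_J\ge0$,*

$$\frac{\log N}4\ge\sum_j\mathbb E\Big[\lambda_j\langle\varepsilon^j,U_j+\xi_j\rangle-\frac{\lambda_j^2}2|U_j+\xi_j|^2\Big].$$

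*Proof.* For $f\in\mathbb R^n$, let $G_j(f)$ be the vector

$$m_1(f-\mathbb E\varphi(Y))-\sum_{i<j}w_iv^i$$

with each coordinate truncated to $[-m_j,m_j]$. Put

$$M(f)=\sum_j\big\{4\lambda_j\langle\varepsilon^j,G_j(f)\rangle-2\lambda_j^2|G_j(f)|^2\big\}.$$

For fixed f, the vector $G_j(f)$ depends only on $Y^1,\dots,Y^{j-1}$. Successive conditioning and (2.1) give $\mathbb Ee^{M(f)}\le1$. The expected maximum of M over the net is therefore at most $\log N$.

Let $\hat Q$ be a net point nearest to Q, and set $\xi_j=G_j(\hat Q)-U_j$. We have $G_j(Q)=U_j$, and truncation contracts each coordinate. Hence $|\xi_j|_q\le m_1\rho$. The asserted inequality is $\mathbb EM(\hat Q)\le\log N$. ∎

**Theorem 4.2.** *If $\mathcal F$ has a ρ-net of size N in $\ell_1$ and $r>0$, then*

$$\log N\ge4r\Big(\log\frac r\rho-10\Big).$$

With $\rho=n\delta$, this and (2.2) imply (1.1).

*Proof.* Let $\varphi(Y)$ be the maximizer in Z. Then $r=2\alpha-\mathbb E|\varphi(Y)-f_0|^2\le2\alpha-\beta$. In Lemma 4.1 with $q=1$,

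$$|\langle\varepsilon^j,\xi_j\rangle|\le m_1\rho,\qquad|U_j+\xi_j|^2-|U_j|^2=\langle\xi_j,U_j+(U_j+\xi_j)\rangle\le2m_jm_1\rho .$$

Whenever $\lambda_js_j\le w_j$ for all j, the lemma and (4.1) thus give

$$\frac{\log N}4\ge\frac r2\sum_j\lambda_jw_j-m_1\rho\sum_j\lambda_j(1+\lambda_jm_j). \tag{4.2}$$

We now choose the weights. Slow decay is needed for the constant 4, while faster decay at both ends keeps the error term small.

Fix an integer $T\ge1$ and put $k_t=\min(t,T+1-t)$. Let the indices j form T consecutive blocks, with block t of length $k_t^2$. Set $x_1=1$ and, for j in block t,

$$x_{j+1}=x_je^{-1/k_t^2},\qquad w_j=(x_j^2-x_{j+1}^2)^{1/2},\qquad\lambda_j=w_j/x_j^2 .$$

Then $s_j\le x_j^2$, so $\lambda_js_j\le w_j$. Moreover,

$$\frac12\sum_j\lambda_jw_j=\sum_t\frac{k_t^2}2\big(1-e^{-2/k_t^2}\big)\ge\sum_t(1-k_t^{-2})\ge T-\frac{\pi^2}3 .$$

In block t we have $e^{-t}\le x_j\le e^{1-t}$. Hence $w_j\le\sqrt2e^{1-t}/k_t$ and $\lambda_j\le\sqrt2e^t/k_t$. Put $\theta=\sqrt2\sum_{i\ge0}(1+i)e^{-i}<3.54$. Since $k_{t+i}\le(1+i)k_t$ and $k_{T-i}\le1+i$,

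$$m_j\le\theta k_te^{1-t},\qquad m_1\le\theta,\qquad\lambda_jm_j\le\sqrt2e\theta<14,\qquad\sum_j\lambda_j\le\theta e^T .$$

As $15\theta^2<200$, inequality (4.2) becomes

$$\tfrac14\log N\ge r(T-\pi^2/3)-200\rho e^T .$$

Let $y=\log(r/(200\rho))$. If $y<1$, the theorem is trivial. Otherwise take $T=\lfloor y\rfloor$, so that $T-e^{T-y}\ge y-1-1/e$. The result follows because $\log200+\pi^2/3+1+1/e<10$. ∎

For the rest of the section, let $1<q\le2$ and $\log N_q(\cdot,\mathcal F)\le h$. Write $N(\rho)$ for the $\ell_q$ covering number of $\mathcal F$. For every k,

$$\inf_{\rho>0}\rho N(\rho)^{1/k}\le V_k. \tag{4.3}$$

For $k\le n$ this follows from the definition of $V_k$. For $k>n$ it holds because $N(\rho)=O(\rho^{-n})$ as $\rho\to0$.

**Lemma 4.3.** *If $t>9V_k$, then $N(t)\le9^kN(2t)$.*

*Proof.* By (4.3), choose ρ with $9\rho N(\rho)^{1/k}\le t$. Then $T=\lfloor\log_9(t/\rho)\rfloor$ is at least 1, and $N(\rho)\le9^{kT}$.

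Let $E\subset\mathcal F$ lie in a ball of radius 2t and have mutual distances greater than t. Consider the points

$$9^{-T}f_0+\sum_{j=1}^T8\cdot9^{-j}z_j,\qquad z_1,\dots,z_T\in E.$$

They belong to $\mathcal F$. If two sequences first differ at index j, the corresponding points are more than $8\cdot9^{-j}t-4\cdot9^{-j}t\ge4\rho$ apart. Hence $(\#E)^T\le N(\rho)$, and $\#E\le9^k$. A maximal such E is a t-net of the part of $\mathcal F$ in the ball. ∎

**Theorem 4.4.** *With Ψ as in Theorem 2.5, $r\le C(1+\Psi)$.*

*Proof.* We have $\log\mathbb Ee^{\langle\varepsilon,z\rangle}\le\sum_i\min(z_i^2/8,|z_i|)\le|z|_q^q$. Consequently, for a fixed set of at most $e^m$ vectors of $\ell_q$ norm at most a,

$$\mathbb E\max_z\langle\varepsilon,z\rangle\le\inf_{\lambda>0}\frac{m+\lambda^qa^q}\lambda\le2m^{1/q'}a. \tag{4.4}$$

By (4.3), choose ρ with $\rho N(\rho)^{1/k_0}\le2k_0^{1/q}$. Put $J=1+\lfloor\log N(\rho)/(2k_0)\rfloor$ and $H=2k_0J$. Then $\log N(\rho)\le H$ and $\rho\le2k_0^{1/q}e^{2-2J}$, so that

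$$(2^J\rho)^q+2^J(JH)^{1/q'}\rho\le Ck_0. \tag{4.5}$$

We handle the scales below ρ by chaining and the scales above ρ by Lemma 4.1.

*Scales below ρ.* Define $H_l=16^lH$, $\rho_0=\rho$ and $\rho_{l+1}=\rho_l/32+9V_{H_l}$. Then $\rho_l\to0$. Five applications of Lemma 4.3 at each step show by induction that $\log N(\rho_l)\le H_l$. Let $\pi_l$ map each point of $\mathcal F$ to a nearest point of a minimal $\rho_l$-net.

Write $f-\pi_0f=\sum_l(\pi_{l+1}f-\pi_lf)$ and put $b_l=H_l^{1/q'}\rho_l$. By (4.4),

$$\omega:=\mathbb E\sup_{f\in\mathcal F}\langle\varepsilon,f-\pi_0f\rangle\le C\sum_lb_l .$$

Since $16^{1/q'}\le4$, we have $b_{l+1}\le b_l/8+36H_l^{1/q'}V_{H_l}$. The quantity $H_l^{1/q'}V_{H_l}$ vanishes if $H_l>n$. Otherwise it is at most twice the sum of the terms of Ψ with index in $(H_l/2,H_l]$. Together with (4.5), this gives $\omega\le C(k_0+\Psi)$.

*Scales above ρ.* Let $f^*$ be the maximizer in Z, and take $\varphi(Y)=\pi_0f^*$. All coordinates lie in [0,1], so $|f^*-\varphi|^2\le\rho^q$. It follows that $|f^*-f_0|^2\ge\frac12|\varphi-f_0|^2-\rho^q$, and therefore

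$$r\le2\alpha-\beta/2+\rho^q+2\omega. \tag{4.6}$$

Apply Lemma 4.1 with $w_j=2^{-j}$ and $\lambda_j=2^j/6$. Here $m_1\le1$, $m_j\le2w_j$ and $s_j\le\frac43w_j^2$. Each $\xi_j$ takes at most $e^{JH}$ values, so (4.4) gives

$$\mathbb E\langle\varepsilon^j,\xi_j\rangle\ge-2(JH)^{1/q'}\rho .$$

Also $|\xi_j|_\infty\le4w_j$, whence $|\xi_j|^2\le(4w_j)^{2-q}\rho^q$ and

$$\mathbb E|U_j+\xi_j|^2\le3w_j^2\beta+8w_j^2(2^j\rho)^q .$$

Summing over j and using (4.5), we get

$$\frac H4\ge\frac J{12}\Big(2\alpha-\frac\beta2\Big)-Ck_0 .$$

Since $H=2k_0J$, this yields $2\alpha-\beta/2\le Ck_0$. Insert this in (4.6) and recall that $k_0\le1+\Psi$. ∎

## References

[S] The source manuscript, on least squares estimation of P{Y = 1 | X = x} and model selection over VC-graph classes.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* 46.

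Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields* 97.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities.* Oxford University Press.

Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* 42.

Cover, T. M. (1972). Broadcast channels. *IEEE Trans. Inform. Theory* 18.

Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49.

Hodges, J. L. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* 21.

Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

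Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT.*

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

Milman, V. D. and Pisier, G. (1987). Gaussian processes and mixed volumes. *Ann. Probab.* 15.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv preprint.

Neykov, M. (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory* 69.

Rakhlin, A., Sridharan, K. and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli* 23.

van de Geer, S. (1990). Estimating a regression function. *Ann. Statist.* 18.
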